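\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{examples}{Examples}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathbb{T}}

\title{\bfseries A Sharp Criterion for Fourier Representations of Spectral Densities along Prescribed Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vidril recently constructed a long-memory Gaussian sequence whose spectral density has an almost everywhere divergent Fourier series. We determine when divergence remains possible if both the decay of the autocovariances and the lags at which the series is truncated are prescribed. For every infinite set of truncation lags and every non-increasing doubling bound on the autocovariances, an explicit series test decides between two alternatives. Either the truncated series converges almost everywhere for every process that has a spectral density and obeys the bound, or it is unbounded at every frequency for some purely nondeterministic Gaussian process that obeys the bound. We deduce that a process with a spectral density and with autocovariances asymptotic to $h^{2d-1}$, $0<d<1/2$, can have an everywhere divergent Fourier series exactly when $d\ge1/4$, although truncation at the lags $2^{2^k}$ recovers its density almost everywhere for all such $d$.
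\end{abstract}

\section{Introduction}

Since Hurst's work on the Nile \cite{Hur}, slowly decaying correlations have been found in many kinds of data, and several second-order definitions of long memory have been proposed to describe them \cite{PT}. The weakest asks that the autocovariances $\gamma(h)$ not be absolutely summable. Stronger ones ask that $\gamma(h)$ behave like $h^{2d-1}$ at infinity, or that the spectral density $f(\theta)$ behave like $|\theta|^{-2d}$ at the origin, up to slowly varying factors and with $0<d<1/2$. These definitions are not equivalent \cite{Gub}. The formal link between the time and spectral domains is the identity
\begin{equation}\label{eq:formal}
f(\theta)=\frac1{2\pi}\sum_{h\in\mathbb Z}\gamma(h)\e^{\ii h\theta}.
\end{equation}
Throughout, processes are real-valued and second-order stationary, and they are assumed to have a spectral density.

Vidril \cite[Theorem 2.2]{Vid} showed that \eqref{eq:formal} can fail badly under long memory: there is a purely nondeterministic Gaussian process for which the series diverges unboundedly almost everywhere. The autocovariances of that process decay extremely slowly. The same paper asks whether divergence can occur everywhere, and whether the stronger definitions of long memory rule it out.

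There are two natural ways of trying to rescue \eqref{eq:formal}. One may assume a rate of decay for $\gamma$, or one may truncate the series only along a sparse set of lags. For general integrable functions, each has been studied separately. Square-summable coefficients give almost everywhere convergence by Carleson's theorem \cite{Car}, while Galstyan \cite{Gal} constructed an everywhere divergent Fourier series whose coefficients decay at the fastest admissible rate. Sparse truncation alone never suffices. Along any prescribed sequence, the partial sums of some integrable function are unbounded almost everywhere (Gosselin \cite{Gos}), and even everywhere (Totik \cite{Tot}). Konyagin \cite{Kon05} showed that this function can be chosen with $\varphi(|f|)$ integrable, for any non-decreasing $\varphi(u)=o(u\log\log u)$. Antonov \cite{Ant} obtained almost everywhere divergence along lacunary sequences under an additional restriction on the integral modulus of continuity.

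Our aim is to treat the two restrictions together. Given an infinite set of truncation lags and a non-increasing doubling bound on the autocovariances, we give a necessary and sufficient condition for almost everywhere convergence. When it fails, we obtain divergence at every frequency, for a Gaussian process with the probabilistic properties of Vidril's and the integrability of Konyagin's example. The two restrictions interact: neither a bound $\gamma(h)=O(h^{-\varepsilon})$ with small $\varepsilon>0$ nor truncation at the lags $2^{2^k}$ ensures almost everywhere convergence, but together they do. As far as we know, the criterion is new even for integrable functions of arbitrary sign.

Section \ref{sec:main} states the criterion. Section \ref{sec:construction} builds the divergent process. Section \ref{sec:convergence} treats the convergent case and evaluates the criterion on examples. Section \ref{sec:discussion} returns to the stronger definitions of long memory. The longer proofs are collected in Appendix \ref{sec:proofs}.

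\section{The Convergence Criterion}\label{sec:main}

Fix an infinite set $\N=\{n_1<n_2<\cdots\}$ of positive integers, the \emph{truncation lags}. The criterion involves only the lags that closely follow an element of $\N$. The meaning of ``closely'' depends on how spread out the earlier elements are.

\begin{definition}
Let $K\ge2$ be an integer. We denote by $r_K(x)$ the largest integer $r\ge1$ such that $\N\cap[1,x]$ contains $K$ points at mutual distances at least $r$, and we set $r_K(x)=0$ if $\N\cap[1,x]$ has fewer than $K$ points. We put
\[
\Omega_K=\bigcup_{n\in\N}\{h\in\mathbb Z: n<h\le n+r_K(n)\}.
\]
A \emph{majorant} is a non-increasing sequence $(b(h))_{h\ge1}$ of positive numbers. It is \emph{doubling} if $\inf_h b(2h)/b(h)>0$.
\end{definition}

\begin{remark}
The function $r_K$ is non-decreasing, tends to infinity, and satisfies $r_K(x)\le x$. Moreover,
\begin{equation}\label{eq:cover}
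\N\cap[1,x]\text{ is covered by fewer than $K$ intervals }[\xi,\xi+r_K(x)],\quad \xi\in\N.
\end{equation}
Indeed, if each $\xi$ is the first point not yet covered, the chosen points are at mutual distances at least $r_K(x)+1$.
\end{remark}

Write $S_n(f,\theta)$ for the sum in \eqref{eq:formal}, with its factor $1/(2\pi)$, restricted to $|h|\le n$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\N$ be an infinite set of positive integers and let $b$ be a doubling majorant.
\begin{enumerate}[label=\upshape(\alph*)]
\item Suppose that $\sum_{h\in\Omega_K}b(h)^2<\infty$ for some $K\ge2$. Then, for every stationary process with a spectral density $f$ and with $\gamma(h)=O(b(h))$, we have $S_{n_k}(f,\theta)\to f(\theta)$ for almost every $\theta$.
\item Suppose that $\sum_{h\in\Omega_K}b(h)^2=\infty$ for every $K\ge2$. Then there is a long-memory stationary centered real Gaussian process $(X_t)_{t\in\mathbb Z}$, with spectral density $f\ge1$, such that
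\begin{equation}\label{eq:decay}
|\gamma(h)|\le b(h)\quad(h\ge1),\qquad \gamma(h)=o(b(h)),
\end{equation}
and
\begin{equation}\label{eq:div}
\begin{aligned}
\limsup_{k\to\infty}S_{n_k}(f,\theta)&=+\infty\quad\text{for every }\theta,\\
\liminf_{k\to\infty}S_{n_k}(f,\theta)&=-\infty\quad\text{for almost every }\theta.
\end{aligned}
\end{equation}
Given a non-decreasing $\varphi\colon[0,\infty)\to[0,\infty)$ with $\varphi(u)=o(u\log\log u)$, one can also arrange that $\varphi(f)$ is integrable. The process is mixing and purely nondeterministic, and $X_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$ with $a_0=1$, $\sum a_j^2<\infty$ and nondegenerate i.i.d.\ centered Gaussian $\varepsilon_t$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) uses no regularity of $b$. We prove part (b) for every majorant, doubling or not, such that
\begin{equation}\label{eq:hyp}
\sum_{h\in\Omega_K}b(Kh)^2=\infty\qquad\text{for every }K\ge2.
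\end{equation}
For doubling majorants, this is equivalent to the hypothesis of (b).
\end{remark}

The first almost everywhere and everywhere divergent Fourier series are due to Kolmogorov \cite{Kol23,Kol26}. The theorems of Konyagin and Galstyan correspond to the two extreme cases of Theorem \ref{thm:main}. If $b\equiv1$, then \eqref{eq:hyp} holds for every $\N$, and we recover the theorem of \cite{Kon05}, as well as that of \cite{Vid}. If $\N$ contains all positive integers, then \eqref{eq:hyp} says that $\sum b(h)^2=\infty$. Apart from the positivity of $f$, this threshold should be credited to \cite{Car} and \cite{Gal}.

The closest work in method is that of Weisz, Xie and Yang \cite{WXY}. They characterize the sequences along which the Walsh--Fourier sums of all integrable functions converge almost everywhere. Their problem has no coefficient bounds, but it is also solved by counting frequencies at each scale, with Riesz products on one side and the multi-frequency Calder\'on--Zygmund decomposition of Nazarov, Oberlin and Thiele \cite{NOT} on the other.

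\section{Construction of the Process}\label{sec:construction}

We first build a non-negative polynomial in many variables, which depends on neither $\N$ nor $b$. We then transfer it to the circle, using frequencies taken from $\N$ and keeping the coefficients below $b$. The spectral density is a sum of such transferred polynomials.

\begin{notation}
Let $\T=\mathbb R/2\pi\mathbb Z$. Means, $L^p$ norms, Fourier coefficients and the measure $|E|$ of a set refer to normalized Haar measure, so that $\gamma(h)=2\pi\hat f(h)$. For $g\in L^1(\T)$ and real $\nu\ge0$, we put $S_\nu(g,\theta)=\sum_{|h|\le\nu}\hat g(h)\e^{\ii h\theta}$ and $\|g\|_A=\sum_h|\hat g(h)|$. For an integer $R\ge1$, the Fej\'er kernel is
\[
F_R(\theta)=\sum_{|h|<R}\Bigl(1-\frac{|h|}R\Bigr)\e^{\ii h\theta}=\frac{\sin^2(R\theta/2)}{R\sin^2(\theta/2)}.
\]
\end{notation}

\begin{definition}
A \emph{profile} is a non-negative trigonometric polynomial on $\T\times\T^D$, $D\ge1$, of mean at most $2$ and of the form
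\[
\Psi(t,y)=\sum_{k\in\{-2,\dots,2\}^D}c_k(t)\e^{\ii k\cdot y}.
\]
With $e_1,\dots,e_D$ the standard basis of $\mathbb Z^D$, we associate with it the functions
\[
W(t)=\sum_k|c_k(t)|,\qquad Z_l(t,y)=2\operatorname{Re}\Bigl(\e^{\ii y_l}\sum_{m<0}\hat c_{e_l}(m)\e^{\ii mt}\Bigr)\quad(1\le l\le D).
\]
\end{definition}

In the transfer, $t$ will move slowly and each $y_l$ will move at a speed close to a truncation lag. Truncating at that lag cuts the terms $k=\pm e_l$ in half, which produces $Z_l$. Every other term is kept whole or dropped, so these terms contribute at most $W$. We therefore want $Z_l$ to dominate $W$ wherever $\Psi$ is not itself large.

\begin{lemma}\label{lem:profile}
Let $J$ be a sufficiently large integer, $D=J^2$ and $M=(\log J)/2000$. There is a profile $\Psi\le\e^D$ on $\T\times\T^D$ such that, whenever $\Psi(t,y)<M$,
\[
W(t)\le27M,\qquad \max_lZ_l(t,y)\ge32M,\qquad\min_lZ_l(t,y)\le-32M.
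\]
\end{lemma}

\begin{lemma}\label{lem:transfer}
Let $b$ be a majorant satisfying \eqref{eq:hyp}. Let $\Psi$ be a profile, $M\ge2$, $\eta>0$, and let $N\ge1$ be an integer. There are an integer $N'>N$ and an even non-negative trigonometric polynomial $P$ of degree at most $N'$ with the following properties.
\begin{enumerate}[label=\upshape(\roman*)]
\item $\hat P(0)\le4$, and $|\hat P(h)|\le\eta\,b(h)$ for $h\ge1$.
\item $\|(P-\max\Psi-2)_+\|_2\le1$.
\item For every $\theta$ with $P(\theta)<M$, there is $(t,y)$ with $\Psi(t,y)<M$ such that, for each $l$, some $n\in\N\cap[N,N']$ satisfies $|S_n(P,\theta)-Z_l(t,y)|\le W(t)+2M$.
\item If $\Psi$ depends on $t$ only, then, for $\theta$ and $t$ as in {\upshape(iii)} and each integer $m\ge0$, some integer $n\in[N,N']$ satisfies $|S_n(P,\theta)-S_m(\Psi,t)|\le2M$.
\end{enumerate}
\end{lemma}

The lemmas are proved in Appendices \ref{app:profile} and \ref{app:transfer}. In the second, $[0,\pi]$ is divided into arcs, each served by its own band of lags. On each arc, quadratic phases spread the spectrum of the profile. A band ending near $H$ can then serve an arc of length about $r_K(H)b(H)^2$, and \eqref{eq:hyp} guarantees that there are enough arcs.

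Several of these devices have classical sources. Nonlinear phases were used by Ivashev-Musatov \cite{IM} to obtain coefficients close to $\ell^2$. Covering the circle by arcs whose lengths come from a divergent sum of squares goes back to Dvoretzky and Erd\H os \cite{DE}. Making the polynomial itself large on the exceptional set is Kolmogorov's idea; see \cite[Chapter VIII, \S4]{Zyg}.

Summing the polynomials gives the next result, proved in Appendix \ref{app:function}.

\begin{theorem}\label{thm:function}
Let $b$ be a majorant satisfying \eqref{eq:hyp}, and let $\varphi$ be as in Theorem \ref{thm:main}. There is an even integrable function $f\ge1$ such that $\varphi(f)$ is integrable and \eqref{eq:decay} and \eqref{eq:div} hold, with $\gamma=2\pi\hat f$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We pass from the function $f$ of Theorem \ref{thm:function} to a process as in \cite{Vid}. Since $f$ is even, non-negative and integrable, it is the spectral density of a stationary centered real Gaussian process \cite[Theorems 1.5.1 and 4.3.1]{BD}. The partial sums are unbounded, so $\sum|\gamma(h)|=\infty$. Since $0\le\log f\le f$, the function $\log f$ is integrable. Hence the process is purely nondeterministic, and its Wold decomposition is the stated moving average \cite[Sections 5.7 and 5.8]{BD}. Finally, a stationary Gaussian sequence with $\gamma(h)\to0$ is mixing \cite[Chapter 14, \S2]{CFS}.
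\end{proof}

\section{Convergence and Explicit Truncation Lags}\label{sec:convergence}

The convergent case rests on a summation method that works for every integrable function. It averages the partial sums over a window of length $r_K(n)$, which may be far shorter than $n$. We use the Carleson--Hunt theorem \cite{Car,Hunt}: if $g\in L^p(\T)$ with $1<p<\infty$, then $\|\sup_n|S_n(g,\cdot)|\|_p\le C_p\|g\|_p$ and $S_n(g,\cdot)\to g$ almost everywhere.

\begin{theorem}\label{thm:weak}
Fix $K\ge2$, and for $n\in\N$ put
\[
V_nf=\frac1{r_K(n)+1}\sum_{m=n}^{n+r_K(n)}S_m(f,\cdot),\qquad V^*f=\sup_{n\in\N}|V_nf|.
\]
Then $|\{V^*f>\lambda\}|\le C_K\|f\|_1/\lambda$ for all $f\in L^1(\T)$ and $\lambda>0$, where $C_K$ depends only on $K$. Consequently, $V_{n_k}f\to f$ almost everywhere.
\end{theorem}

The proof is in Appendix \ref{app:weak}.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
By hypothesis, there is $g\in L^2$ with $\hat g(h)=\hat f(h)$ for $|h|\in\Omega_K$ and $\hat g(h)=0$ otherwise. For $n\in\N$, the difference $V_nf-S_n(f,\cdot)$ involves only these coefficients, so it equals $V_ng-S_n(g,\cdot)$. This tends to zero almost everywhere by Carleson's theorem, and Theorem \ref{thm:weak} concludes the proof.
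\end{proof}

The criterion simplifies when $\N$ grows regularly.

\begin{proposition}\label{prop:regular}
Let $b$ be a majorant.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\sup_k n_{k+1}/n_k<\infty$, then \eqref{eq:hyp} holds if and only if $\sum_hb(h)^2=\infty$.
\item If $\N$ is lacunary, that is, $\inf_kn_{k+1}/n_k>1$, and $b$ is doubling, then \eqref{eq:hyp} holds if and only if $\sum_kn_k\,b(n_{k+p})^2=\infty$ for every integer $p\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $n+r_K(n)$ increases with $n$, the set $\Omega_K\cap(n_k,n_{k+1}]$ consists of the first $\min(r_K(n_k),n_{k+1}-n_k)$ integers of that interval.

(i) Suppose that $n_{k+1}\le\lambda n_k$. For large $n$, each interval $[x,\lambda x]$ with $x=n(2\lambda)^{-j}$, $1\le j\le K$, meets $\N$. Hence $r_K(n)\ge n(2\lambda)^{-K}$. Thus, for large $k$, $\Omega_K$ contains an initial portion of $(n_k,n_{k+1}]$ of relative size bounded below. By monotonicity, the sum in \eqref{eq:hyp} diverges if and only if $\sum_hb(Kh)^2$ does, that is, if and only if $\sum_hb(h)^2$ does.

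(ii) Let $k\ge K$. Among any $K$ of the numbers $n_1,\dots,n_k$, the two smallest are at most $n_{k-K+2}$. On the other hand, the gaps between the $K$ largest are at least a constant times $n_{k-K+2}$. So $\min(r_K(n_k),n_{k+1}-n_k)$ is comparable to $n_{k-K+2}$. The lags concerned lie in $(n_k,2n_k]$, where $b(Kh)$ is comparable to $b(n_k)$.
\end{proof}

\begin{corollary}\label{cor:power}
Let $\N$ be lacunary and $b(h)=h^{2d-1}$ with $0<d<1/2$. Case {\upshape(b)} of Theorem \ref{thm:main} never occurs if $d<1/4$. If $d=1/4$, it occurs exactly when $\sum_kn_k/n_{k+p}=\infty$ for all $p$. If $d>1/4$, it occurs exactly when $\sup_x\#(\N\cap[x,x^2])=\infty$.
\end{corollary}

\begin{proof}
The series to be tested is $\sum_kn_kn_{k+p}^{-a}$ with $a=2-4d$, and only the case $a<1$ needs an argument. If the supremum is $s<\infty$, then $n_{k+js}\ge n_k^{2^j}$, so the series converges for $p=js$ once $2^ja\ge2$. Suppose that the supremum is infinite. A bounded number of intervals $[u,u^{1/a}]$ cover $[x,x^2]$. So, for each $p$, we have $n_{k+p}\le n_k^{1/a}$ for infinitely many $k$, and the series diverges.
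\end{proof}

\begin{examples}
Let $b(h)=h^{2d-1}$ with $0<d<1/2$. For $n_k=2^k$, case (b) occurs exactly when $d\ge1/4$. For $n_k=k!$, it occurs exactly when $d>1/4$. For $n_k=2^{2^k}$, it never occurs.

Every intermediate threshold is attained by a non-lacunary set. Fix $0<\beta<1$, put $m_j=2^{2^j}$, and let $\N$ consist of the integers in the clusters $[m_j,m_j+m_j^\beta]$. Each $\Omega_K$ contains all late clusters, except possibly their first points. Now choose $s$ with $2^{-s}<\beta$. For large $j$, the clusters of index at most $j-s$ lie below $m_j^\beta$, so $r_{s+2}\le m_j^\beta$ on the $j$-th cluster by the pigeonhole principle. Thus $\Omega_{s+2}\subset\bigcup_j[m_j,m_j+2m_j^\beta]$, up to a finite set. Case (b) therefore occurs exactly when $\sum_jm_j^{\beta+4d-2}=\infty$, that is, when $d\ge(2-\beta)/4$.
\end{examples}

\begin{remark}
In the second line of \eqref{eq:div}, ``almost every'' cannot in general be replaced by ``every''. Let $n_{k+1}\ge n_k^4$, and let $f\ge0$ be integrable. The function $S_n(f,\cdot)$ is $O(n)$ and its derivative is $O(n^2)$. Let $G_n$ be $F_{\lfloor n/2\rfloor}^2$ divided by its mean. Then $G_n*S_n(f,\cdot)=G_n*f\ge0$, and $G_n$ has mass $O((nu)^{-3})$ outside $[-u,u]$. Hence, for large $n$, every arc of length $n^{-1/2}$ contains a point where $S_n(f,\cdot)\ge-1$. It then contains a closed arc of length $n^{-2}$ on which $S_n(f,\cdot)\ge-C$, with $C$ independent of $n$. Since $n_k^{-2}\ge n_{k+1}^{-1/2}$, nested arcs give a point where $\liminf_kS_{n_k}(f,\theta)>-\infty$.
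\end{remark}

\section{Discussion and Regularly Varying Autocovariances}\label{sec:discussion}

In this section, $\N$ is the set of all positive integers. Section 5 of \cite{Vid} leaves open whether regular variation of $\gamma$ at infinity, or of $f$ at zero, forces \eqref{eq:formal} to hold almost everywhere when the spectral density exists. The next result shows that, beyond the range of Carleson's theorem, even both together do not.

\begin{proposition}\label{prop:RV}
Let $\beta(h)=L(h)h^{2d-1}$, where $0<d<1/2$ and $L$ is positive and slowly varying at infinity.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\sum\beta(h)^2<\infty$, then \eqref{eq:formal} holds almost everywhere for every process with $\gamma(h)\sim\beta(h)$.
\item If $\sum\beta(h)^2=\infty$, there is a stationary Gaussian process with spectral density $f\ge1$ and $\gamma(h)\sim\beta(h)$ for which \eqref{eq:div} holds.
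\item If $\sum\beta(h)^2=\infty$ and $0<\theta_0<\pi$, there is a stationary Gaussian process with spectral density $f\ge1$, with $\gamma(h)\sim\beta(h)$ and
\begin{equation}\label{eq:pole}
f(\theta)\sim\pi^{-1}\Gamma(2d)\cos(\pi d)\,L(1/\theta)\,\theta^{-2d}\qquad(\theta\downarrow0),
\end{equation}
for which \eqref{eq:div} holds on the set $\theta_0\le|\theta|\le\pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is Carleson's theorem. For the other parts, put
\[
b(h)=(1-2d)(2-2d)\sum_{j\ge h}\sum_{m\ge j}\frac{\beta(m)}{m^2}\quad(h\ge1),\qquad b(0)=2b(1).
\]
This sequence is convex and decreases to zero. By Karamata's theorem \cite[Section 1.5.6]{BGT}, $b(h)\sim\beta(h)$ and $b(h)-b(h+1)\sim(1-2d)b(h)/h$. In particular, $b$ is doubling. By convexity, $(2\pi)^{-1}\sum_hb(|h|)\e^{\ii h\theta}$ is the Fourier series of an integrable function $f_0\ge0$, and converges to it for $0<|\theta|\le\pi$ \cite[Chapter V, (1.5)]{Zyg}. At $\theta=0$ its partial sums are positive. Let $g$ be the density given by Theorem \ref{thm:main}(b), which applies to $b$ by Proposition \ref{prop:regular}(i). Since $\hat g(h)=o(b(h))$, the density $f_0+g$ proves (ii).

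The sequence $L_0(h)=h^{1-2d}b(h)$ satisfies $L_0(h+1)/L_0(h)=1+o(1/h)$. Its linear interpolation is therefore slowly varying in Zygmund's sense, and $f_0$ satisfies \eqref{eq:pole} by \cite[Chapter V, (2.6)]{Zyg}. Take a smooth even function $\chi\colon\T\to[0,1]$ that vanishes near $0$ and equals $1$ for $\theta_0/2\le|\theta|\le\pi$. Put $f=f_0+\chi g+1-\chi$. Splitting the sum $\sum_j\hat\chi(j)\hat g(h-j)$ at $|j|=h/2$ shows that $\widehat{\chi g}(h)=o(b(h))+O(h^{-2})$. Thus $2\pi\hat f(h)\sim\beta(h)$. Near zero $f=f_0+1$, and Riemann's localization principle gives the divergence on $\theta_0\le|\theta|\le\pi$.
\end{proof}

\begin{remark}
Some neighbourhood of zero has to be excluded in (iii). Indeed, \eqref{eq:pole} puts $f$ in $L^p$ near zero for some $p>1$. The series then converges almost everywhere near zero, by localization and the Carleson--Hunt theorem.
\end{remark}

For the full sequence of partial sums, and without coefficient bounds, everywhere divergence is known under stronger integrability than in Theorem \ref{thm:main}. Konyagin \cite{Kon00} reached $\varphi(u)=o(u\sqrt{\log u/\log\log u})$, and a recent preprint of Gabdullin \cite{Gab} reaches $\varphi(u)=o(u\sqrt{\log u})$. Lemma \ref{lem:transfer} shows that this integrability is compatible with the optimal decay of the autocovariances. The next proposition is the only result here that relies on \cite{Gab}.

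\begin{proposition}
Let $b$ be a majorant with $\sum b(h)^2=\infty$, and let $\varphi\ge0$ be non-decreasing with $\varphi(u)=o(u\sqrt{\log u})$. There is a stationary Gaussian process with spectral density $f\ge1$ such that $\varphi(f)$ is integrable, \eqref{eq:decay} holds, and $\limsup_nS_n(f,\theta)=+\infty$ for every $\theta$.
\end{proposition}

\begin{proof}
By \cite[Proposition 2.1]{Gab}, there are $c,C>0$ and, for each $J\ge1$, a non-negative trigonometric polynomial $T_J$ of mean $1$ and degree at most $\e^{CJ^2}$, with $\max_mS_m(T_J,t)\ge cJ$ for all $t$. Take $D=1$, $\Psi(t,y)=T_J(t)$ and $M=cJ/3$, with $J$ large. By Lemma \ref{lem:transfer}(iv), whenever $P(\theta)<M$ there is $n\in[N,N']$ with $S_n(P,\theta)\ge M$. Now follow Appendix \ref{app:function} with these profiles and with $u_k=2\e^{CJ_k^2}+3\ge\max T_{J_k}+2$. The function $w$ defined there is now $o(\sqrt{\log u})$, so \eqref{eq:choice} can still be met. Every conclusion follows except the one on the limit inferior.
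\end{proof}

We have not studied the growth rate of the partial sums under coefficient bounds. For majorants that are not doubling, the conditions for convergence and for divergence obtained here need not be complementary, and we do not know the exact criterion for general $\N$.

\appendix
\section{Appendix: Technical Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:profile}}\label{app:profile}

We first allow the coefficients $c_k$ to be smooth functions, and truncate them at the end. Indices $j$ are taken modulo $J$. Split $\{1,\dots,D\}$ into $J$ groups $\Gamma_j$ of size $J$. Put $t_j=2\pi j/J$, $\zeta=J^{-2}$, $J'=\lfloor J/8\rfloor$ and $I_j=[t_j+\zeta,t_{j+1}-\zeta]$.

Choose a smooth function $v$ on $\T$, supported in $(-\zeta,\zeta)$, with $0\le v\le4J$ and mean $1/J$. Choose smooth functions $0\le\chi_j\le1$, supported in $I_j$ and equal to $1$ on $[t_j+2\zeta,t_{j+1}-2\zeta]$. Define
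\[
p_{j,s}(y)=\frac1J\sum_{l\in\Gamma_j}\e^{\ii sy_l},\qquad U_j=13\bigl(|p_{j,1}|^2+|p_{j,2}|^2\bigr),
\]
and let $\Psi_0=\Psi_1+\Psi_2$, where
\begin{align*}
\Psi_1(t,y)&=\sum_jv(t-t_j)\prod_{a=0}^{J'-1}\prod_{l\in\Gamma_{j+a}}(1-\sin y_l),\\
\Psi_2(t,y)&=M\Bigl(1-\sum_j\chi_j(t)\bigl(1-U_j(y)\bigr)\Bigr).
\end{align*}
We have $0\le\Psi_1\le4J2^D$, and $\Psi_1$ has mean $1$. The polynomial $U_j$ has mean $26/J$. Its coefficients are non-negative with sum $26$, and its frequencies have the form $s(e_l-e_{l'})$ with $s\in\{1,2\}$. Hence $0\le\Psi_2\le26M$, and the mean of $\Psi_2$ is at most $27M/J\le1/2$. Moreover, $\Psi_2$ contributes nothing to the coefficients $c_{e_l}$.

Suppose that $\Psi_0(t,y)<M$. Then $\Psi_2(t,y)<M$, so there is $j$ with $t\in I_j$ and $U_j(y)<1$. All the functions $v(\cdot-t_{j'})$ vanish near $t$. Thus only $\Psi_2$ contributes to $W(t)$, and $W(t)\le26M$.

If $\cos y_l\le1/4$ for all $l\in\Gamma_j$, then averaging the inequality
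\[
0\le(1+\cos y_l)(1-4\cos y_l)=-1-3\cos y_l-2\cos2y_l
\]
gives $1\le3|p_{j,1}|+2|p_{j,2}|\le U_j^{1/2}$, a contradiction. So $\cos y_l>1/4$ for some $l\in\Gamma_j$. Since $U_j$ is unchanged when $\pi$ is added to every coordinate, we also have $\cos y_{l'}<-1/4$ for some $l'\in\Gamma_j$.

For every $l\in\Gamma_j$, we have $c_{e_l}=\frac\ii2G$, where $G(s)=\sum_{a=0}^{J'-1}v(s-t_{j-a})$. As $G$ vanishes near $t$, Abel summation gives
\[
\sum_{m<0}\hat G(m)\e^{\ii mt}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{G(s)\,ds}{\e^{\ii(t-s)}-1}=-\ii Y-\frac{\hat G(0)}2,
\quad Y=\frac1{4\pi}\int_{-\pi}^{\pi}G(s)\cot\frac{t-s}2\,ds.
\]
Therefore $Z_l(t,y)=Y\cos y_l+\frac12\hat G(0)\sin y_l$, with $0\le\hat G(0)\le1/8$. On the support of the $a$-th term of $G$, we have $0<t-s\le2\pi(a+1)/J\le\pi/4$ modulo $2\pi$. Since $\cot(u/2)\ge1/u$ on $(0,\pi/4]$,
\[
Y\ge\frac1{4\pi}\sum_{a=0}^{J'-1}\frac1{a+1}\ge\frac{\log J}{13}
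\]
for large $J$. As $(\log J)/52>38M$, we get $\max_lZ_l\ge33M$ and $\min_lZ_l\le-33M$.

Finally, choose $q$ with $\sum_k\|c_k-S_q(c_k,\cdot)\|_A\le1/2$. Replace each $c_k$ by $S_q(c_k,\cdot)$ and add the constant $1/2$ to the resulting function. This gives a real polynomial $\Psi$ of mean at most $2$, with $\Psi_0\le\Psi\le\Psi_0+1\le\e^D$. The functions $W$ and $Z_l$ change by at most $1\le M$, which proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

Write $\Psi(t,y)=\sum_{m,k}\hat\Psi(m,k)\e^{\ii(mt+k\cdot y)}$, where $|m|\le q$ and $q\ge1$. Let $\Psi_{\rm av}$ be the mean of $\Psi$. Let $\Lambda$ be the symmetric set of pairs $(m,k)\ne0$ with $\hat\Psi(m,k)\ne0$. Fix $\alpha\in\mathbb R^{1+D}$ such that $0<|(m,k)\cdot\alpha|\le1/8$ on $\Lambda$, and put $K=7^D$. Constants $C$ depend only on $\Psi$, $q$, $\alpha$ and $M$.

\medskip\noindent\emph{Step 1: bands and arcs.}
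Let $G_1<G_2<\cdots$ be the powers of two for which $\N$ meets the block $(G_p/2,G_p]$. By \eqref{eq:cover}, the elements of $\N$ in the $p$-th block contribute at most $2Kr_K(G_p)$ integers to $\Omega_K$. Each such integer $h$ satisfies $Kh\ge3DG_p$, because $K\ge6D$. Thus \eqref{eq:hyp} gives
\[
\sum_pr_K(G_p)\,b(3DG_p)^2=\infty.
\]
Taking one point in each of the blocks $p+2,p+4,\dots,p+2K$ shows that $r_K(G_{p+2K})\ge G_p$. Hence $r_K(G_{p+p_0})\ge2^{p_0-2K}G_p$ for $p_0\ge2K$. Fix a large $p_0$ and keep a residue class of $p$ modulo $p_0$ on which the series diverges. We obtain integers $H_j$ and $r_j=r_K(H_j)\le H_j$ such that, with $\rho_j=r_j/(4(q+D))$,
\begin{equation}\label{eq:bands}
\rho_{j+1}/2\ge3DH_j,\qquad\sum_jr_j\,b(3DH_j)^2=\infty.
\end{equation}
In particular, $r_j$ grows at least geometrically. Dropping the first term, we may assume that $r_1\ge1$.

Let $\tau\in(0,1)$, to be chosen in Step 5. The numbers $d_j=\min(1,\tau r_jb(3DH_j)^2)$ have infinite sum. Those with $d_j<r_j^{-1/2}$ have finite sum, so we discard the corresponding indices and renumber. We may also discard any finite number of initial indices, and \eqref{eq:bands} is preserved. Putting $\ell_j=r_j^{-7/8}$, we can thus assume that
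\begin{equation}\label{eq:large}
\ell_j\le\tfrac18r_j^{-1/2},\qquad\rho_j/2\ge\max(N,1/\ell_j),
\end{equation}
and that $\epsilon=\sum_jr_j^{-1/8}$ is as small as we wish.

Let $j^*$ be the first index with $d_1+\dots+d_{j^*}\ge\pi$. Multiply $d_1,\dots,d_{j^*}$ by a common factor in $[1/2,1]$ to get lengths $\delta_j$ of sum $\pi$. Then
\begin{equation}\label{eq:lengths}
\tfrac12r_j^{-1/2}\le\delta_j\le\tau r_jb(3DH_j)^2,\qquad b(3DH_j)\ge r_j^{-3/4}.
\end{equation}
Put $a_j=\delta_1+\dots+\delta_j$, so that $a_0=0$ and $a_{j^*}=\pi$.

\medskip\noindent\emph{Step 2: frequencies.}
Fix $1\le j\le j^*$, and drop this index from $r,\rho,H,\delta,\ell$ in this step and the next. The set $\N\cap[1,H]$ contains $K$ points at mutual distances at least $r$. Among them we choose $\nu_1,\dots,\nu_D$ such that
\begin{equation}\label{eq:diss}
\Bigl|\sum_lk_l\nu_l\Bigr|\ge r/2\qquad\text{for all non-zero }k\in\{-3,\dots,3\}^D.
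\end{equation}
This can be done one point at a time. When $\nu_l$ is chosen there are, up to sign, $3\cdot7^{l-1}<K$ new conditions. Each excludes an open interval of length at most $r$, hence at most one of the $K$ points.

Put $\omega=(\rho,\nu_1+\rho/2,\dots,\nu_D+\rho/2)$ and $\lambda(m,k)=(m,k)\cdot\omega$. For $|m|\le q$ and $k\in\{-2,\dots,2\}^D$,
\begin{equation}\label{eq:near}
\Bigl|\lambda(m,k)-\sum_lk_l\nu_l\Bigr|\le(q+D)\rho=r/4.
\end{equation}
Together with \eqref{eq:diss} and $\lambda(m,0)=m\rho$, this shows that $\rho\le|\lambda(m,k)|\le2DH+r/4$ on $\Lambda$.

Call a real number $\nu\in[\rho/2,H]$ a \emph{cut} of the $j$-th band if $|\lambda(m,k)-\nu|\ge\rho/2$ for all $(m,k)\in\Lambda$. For a cut $\nu$, put
\[
\Psi^\nu(t,y)=\sum_{|\lambda(m,k)|<\nu}\hat\Psi(m,k)\e^{\ii(mt+k\cdot y)}.
\]
We claim that each $\nu_l$ is a cut and that
\begin{equation}\label{eq:model}
|\Psi^{\nu_l}(t,y)-Z_l(t,y)|\le W(t).
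\end{equation}
First, $r/2\le\nu_l\le H$. If $k\ne\pm e_l$, apply \eqref{eq:diss} to $k\pm e_l$ and use \eqref{eq:near}. We find that $\lambda(m,k)$ is at distance at least $r/4$ from $\pm\nu_l$, and that the condition $|\lambda(m,k)|<\nu_l$ does not depend on $m$. So the term $c_k(t)\e^{\ii k\cdot y}$ is kept whole or dropped. If $k=e_l$, then $\lambda(m,k)=\nu_l+(m+\frac12)\rho>0$. This is at distance at least $\rho/2$ from $\pm\nu_l$, and it is smaller than $\nu_l$ exactly when $m<0$. The terms with $k=-e_l$ are the complex conjugates of these. The claim follows.

If $\Psi$ depends on $t$ only, then $\nu=(m+\frac12)\rho$ is also a cut for $0\le m\le q$, and
\begin{equation}\label{eq:model2}
\Psi^\nu(t,y)=S_m(\Psi,t).
\end{equation}

\medskip\noindent\emph{Step 3: spreading the spectrum.}
Let $\chi_j$ be a smooth function supported in $[a_{j-1},a_j]$, equal to $1$ on $[a_{j-1}+\ell,a_j-\ell]$ and monotone on the two remaining intervals, with $\int|\chi_j''|\le C/\ell$. For $\theta\in[-\pi,\pi]$, put
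\[
z_j(\theta)=\theta\omega+\frac{\rho(\theta-a_{j-1})^2}{\delta}\,\alpha,\qquad g_{m,k}(\theta)=\chi_j(\theta)\e^{\ii(m,k)\cdot z_j(\theta)}\quad((m,k)\in\Lambda).
\]
Each $g_{m,k}$ is a smooth function on $\T$. We have $2\pi\hat g_{m,k}(h)=\int\chi_j\e^{\ii\Theta}$, where $\Theta(\theta)=(m,k)\cdot z_j(\theta)-h\theta$ is quadratic. On the support of $\chi_j$,
\[
|\Theta'-(\lambda(m,k)-h)|\le\rho/4,\qquad \rho/(C\delta)\le|\Theta''|\le\rho/(4\delta).
\]
By van der Corput's lemma \cite[Chapter V, \S4]{Zyg}, the integral of $\e^{\ii\Theta}$ over any interval is $O(|\Theta''|^{-1/2})$. Since $\int|\chi_j'|=2$, an integration by parts and \eqref{eq:lengths} give
\begin{equation}\label{eq:vdc}
|\hat g_{m,k}(h)|\le C(\delta/\rho)^{1/2}\le C\tau^{1/2}b(3DH)\qquad(h\in\mathbb Z).
\end{equation}
If $u=|h-\lambda(m,k)|\ge\rho/2$, then $|\Theta'|\ge u/2$ and $|\Theta''|\le u/\delta$. Two integrations by parts give
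\[
2\pi|\hat g_{m,k}(h)|\le\int_{a_{j-1}}^{a_j}\Bigl|\frac{\chi_j''}{(\Theta')^2}-\frac{3\chi_j'\Theta''}{(\Theta')^3}+\frac{3\chi_j(\Theta'')^2}{(\Theta')^4}\Bigr|\le\frac C{u^2\ell}.
\]
Let $\tilde g_{m,k}$ be the part of the Fourier series of $g_{m,k}$ with $|h-\lambda(m,k)|<\rho/2$. Summing the last bound, we get $\|g_{m,k}-\tilde g_{m,k}\|_A\le C/(\rho\ell)\le Cr^{-1/8}$.

Define $Q_j=\sum_\Lambda\hat\Psi(m,k)\tilde g_{m,k}$. By symmetry this is a real trigonometric polynomial, and its spectrum lies in $\rho_j/2<|h|<3DH_j$. These bands are disjoint by \eqref{eq:bands}. By \eqref{eq:vdc} and the monotonicity of $b$,
\begin{equation}\label{eq:Qcoef}
\sum_j|\hat Q_j(h)|\le C\tau^{1/2}b(|h|)\qquad(h\ne0).
\end{equation}
If $\nu$ is a cut of the $j$-th band, then $S_\nu$ preserves $\tilde g_{m,k}$ when $|\lambda(m,k)|<\nu$, and annihilates it otherwise. Hence, for all $\theta\in[-\pi,\pi]$,
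\begin{align}
\bigl|Q_j(\theta)-\chi_j(\theta)\bigl(\Psi(z_j(\theta))-\Psi_{\rm av}\bigr)\bigr|&\le Cr_j^{-1/8},\label{eq:Q1}\\
\bigl|S_\nu(Q_j,\theta)-\chi_j(\theta)\bigl(\Psi^\nu(z_j(\theta))-\Psi_{\rm av}\bigr)\bigr|&\le Cr_j^{-1/8}.\label{eq:Q2}
\end{align}

\medskip\noindent\emph{Step 4: the endpoints of the arcs.}
Put $\ell_0=\ell_1$. For $0\le j\le j^*$, let $R_j=\lfloor1/\ell_j\rfloor$ and
\[
B_j(\theta)=\frac{2M}{R_j}\bigl(F_{R_j}(\theta-a_j)+F_{R_j}(\theta+a_j)\bigr),\qquad B=\sum_{j=0}^{j^*}B_j.
\]
Since $F_R(x)\ge R/2$ for $|x|\le1/R$, we have $B_j(\theta)\ge M$ when $|\theta-a_j|\le\ell_j$. The coefficients of $B_j$ are at most $C\ell_j$ in modulus, and they vanish for $|h|\ge R_j$. For $j\ge1$, \eqref{eq:large} and \eqref{eq:lengths} give $R_j\le\rho_j/2$ and $\ell_j\le r_j^{-1/8}b(3DH_j)$. The term $j=0$ obeys the same bounds as $j=1$. Therefore
\begin{equation}\label{eq:Bcoef}
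|\hat B(h)|\le C\epsilon\,b(h)\quad(h\ge1),\qquad\hat B(0)\le\|B\|_2\le C\sum_j\ell_j^{1/2}\le C\epsilon.
\end{equation}
Summation by parts gives $|S_\nu(F_R,x)|\le1/|\sin(x/2)|$ for all $\nu\ge0$. If $0\le\theta\le a_j$ and $j'>j$, then $\theta$ is at distance at least $\delta_{j'}$ from $\pm a_{j'}$ on $\T$. Hence
\begin{equation}\label{eq:Btail}
|S_\nu(B_{j'},\theta)|\le C\ell_{j'}/\delta_{j'}\le Cr_{j'}^{-1/8}.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Let $N'=3DH_{j^*}$ and
\[
P(\theta)=1+\Psi_{\rm av}+\sum_{j=1}^{j^*}\bigl(Q_j(\theta)+Q_j(-\theta)\bigr)+B(\theta).
\]
This is an even real polynomial of degree at most $N'$. Choose first $\tau$ and then $\epsilon$ small enough. Then \eqref{eq:Qcoef} and \eqref{eq:Bcoef} give (i) and $\|B\|_2\le1$. For $\theta\in[a_{j-1},a_j]$, all the values $\chi_{j'}(\pm\theta)$ other than $\chi_j(\theta)$ vanish. So \eqref{eq:Q1} gives
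\begin{equation}\label{eq:P}
P(\theta)=(1-\chi_j(\theta))\Psi_{\rm av}+\chi_j(\theta)\Psi(z_j(\theta))+B(\theta)+1+E(\theta),\qquad|E(\theta)|\le C\epsilon\le1.
\end{equation}
Thus $0\le B\le P\le\max\Psi+2+B$, which proves positivity and (ii).

Now let $P(\theta)<M$. By evenness, we may assume that $\theta\in[a_{j-1},a_j]$ for some $j\ge1$. Since $B(\theta)<M$ and $\ell_{j-1}\ge\ell_j$, the point $\theta$ is at distance more than $\ell_j$ from both endpoints. So $\chi_j(\theta)=1$, and by \eqref{eq:P} the point $(t,y)=z_j(\theta)$ satisfies $\Psi(t,y)<M$.

Let $\nu$ be a cut of the $j$-th band. By \eqref{eq:bands} and \eqref{eq:large}, $S_\nu$ preserves $Q_{j'}$ for $j'<j$ and $B_{j'}$ for $j'\le j$, and it annihilates $Q_{j'}$ for $j'>j$. Using \eqref{eq:Q1}, \eqref{eq:Q2} and \eqref{eq:Btail}, we obtain
\[
\Bigl|S_\nu(P,\theta)-\Psi^\nu(t,y)-1-\sum_{j'\le j}B_{j'}(\theta)\Bigr|\le C\epsilon\le1.
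\]
Hence $|S_\nu(P,\theta)-\Psi^\nu(t,y)|\le M+2\le2M$. Also $N\le\lfloor\nu\rfloor\le N'$. Now (iii) follows from \eqref{eq:model}. Property (iv) follows from \eqref{eq:model2}, since $S_m(\Psi,\cdot)=S_q(\Psi,\cdot)$ for $m>q$.\qed

\subsection{Proof of Theorem \ref{thm:function}}\label{app:function}

Put $w(u)=\sup\{\varphi(v)/v:1\le v\le1+6u\}$. This function is non-decreasing, and $w(u)=o(\log\log u)$. Apply Lemma \ref{lem:profile} with integers $J_1<J_2<\cdots$, let $M_k$ be the corresponding values of $M$, and put $u_k=\e^{J_k^2}+2$. As $\log\log u_k=O(M_k)$, we can choose the $J_k$ so that
\begin{equation}\label{eq:choice}
M_k\ge4^k(1+w(u_k)).
\end{equation}
The weights $\sigma_k=2^k/M_k$ then satisfy $\sigma_k(1+w(u_k))\le2^{-k}$.

Let $N_0=1$. Given $N_{k-1}$, apply Lemma \ref{lem:transfer} to the $k$-th profile, with
\[
M=M_k,\qquad N=N_{k-1},\qquad\eta=\min\Bigl(\frac17,\frac1{2N_{k-1}b(1)}\Bigr).
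\]
Call the resulting polynomial $P_k$, and choose $N_k\in\N$ with $N_k\ge N'$. By Lemma \ref{lem:profile} and Lemma \ref{lem:transfer}(iii), whenever $P_k(\theta)<M_k$ there are $n,n'\in\N\cap[N_{k-1},N_k]$ such that
\begin{equation}\label{eq:twosided}
S_n(P_k,\theta)\ge M_k,\qquad S_{n'}(P_k,\theta)\le-M_k.
\end{equation}

Define $f=1+\sum_k\sigma_kP_k$, with values in $[1,\infty]$. It is even and has mean at most $5$, so it is finite almost everywhere. For $h\ge1$,
\[
2\pi|\hat f(h)|\le b(h)\sum_{k:\,N_k\ge h}\sigma_k,
\]
which proves \eqref{eq:decay}. By the choice of $\eta$, we have $|S_n(P_j,\theta)|\le5$ for $n\le N_{j-1}$. Hence, for $N_{k-1}\le n\le N_k$ and every $\theta$,
\begin{equation}\label{eq:block}
\Bigl|S_n(f,\theta)-1-\sum_{j<k}\sigma_jP_j(\theta)-\sigma_kS_n(P_k,\theta)\Bigr|\le5.
\end{equation}
If $f(\theta)=\infty$, taking $n=N_k$ shows that $S_{N_k}(f,\theta)\to+\infty$. If $f(\theta)<\infty$, then $\sigma_kP_k(\theta)\to0$, so $P_k(\theta)<M_k$ for all large $k$. For these $k$, \eqref{eq:twosided} and \eqref{eq:block} give
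\[
S_n(f,\theta)\ge2^k-5,\qquad S_{n'}(f,\theta)\le f(\theta)+5-2^k.
\]
This proves \eqref{eq:div}.

It remains to integrate $\varphi(f)$. Write $f=1+f_1+f_2$ with $f_1=\sum_k\sigma_k\min(P_k,u_k)$. Then $\varphi(f)\le\varphi(3)+\varphi(3f_1)+\varphi(3f_2)$ almost everywhere. By Lemma \ref{lem:transfer}(ii), $f_2\in L^2$, so $\varphi(3f_2)$ is integrable. For $u\ge1$, we have $\varphi(3u)\le3u\,w(u/2)\le6\int_0^uw$. The $k$-th partial sum of the series defining $f_1$ is at most $u_k$. Therefore
\[
\varphi(3f_1)\le\varphi(3)+6\int_0^{f_1}w(u)\,du\le\varphi(3)+6\sum_k\sigma_kw(u_k)P_k.
\]
The right-hand side has mean at most $\varphi(3)+24$.\qed

\subsection{Proof of Theorem \ref{thm:weak}}\label{app:weak}

Here constants $C$ depend only on $K$. We use a variant of the decomposition of \cite{NOT}, in which whole intervals of frequencies are removed from the bad parts.

For a finitely supported sequence $u$ on $\mathbb Z$, put $[u]=\sum_h|u(h+1)-2u(h)+u(h-1)|$. Summing by parts twice, we get
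\begin{equation}\label{eq:kernel}
\Bigl|\sum_hu(h)\e^{\ii hx}\Bigr|\le\frac{[u]}{4\sin^2(x/2)}.
\end{equation}
If $u$ and $v$ take values in $[0,1]$, the product rule for second differences gives
\begin{equation}\label{eq:product}
[uv]\le[u]+[v]+2\sup_h|v(h+1)-v(h)|\sum_h|u(h+1)-u(h)|.
\end{equation}
The Fourier multiplier $v_n$ of $V_n$ equals $1$ for $|h|\le n$, vanishes for $|h|\ge n+r_K(n)+1$, and is linear in between.

\medskip\noindent\emph{Step 1: one multiplier for each scale.}
Let $R\ge2$ be an integer. The sequences $\Delta_p(h)=(1-|h-pR|/R)_+$, $p\in\mathbb Z$, sum to $1$, and $\Delta_p$ is the multiplier of the kernel $\e^{\ii pRx}F_R(x)$.

The set $\{n\in\N:r_K(n)<R\}$ is a finite initial segment of $\N$. By \eqref{eq:cover}, there are fewer than $K$ integers $\xi$ such that, for each $n$ in this set, $[n,n+r_K(n)+1]$ lies in one of the intervals $[\xi,\xi+2R]$. Let $\mathcal P$ be the set of $p$ such that $\xi-R<|p|R<\xi+3R$ for one of these $\xi$. It has at most $8K$ elements. Put $\mu_R=\sum_{p\in\mathcal P}\Delta_p$. We claim that
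\begin{equation}\label{eq:claim}
[(1-\mu_R)v_n]\le C/R\qquad\text{for every }n\in\N.
\end{equation}
If $r_K(n)\ge R$, the slopes of $v_n$ are at most $1/R$ and $[v_n]\le4/R$. Since $[\mu_R]\le32K/R$ and $\mu_R$ has total variation at most $16K$, the claim follows from \eqref{eq:product}. If $r_K(n)<R$, then $v_n$ is identically $0$ or identically $1$ on the support of each $\Delta_p$ with $p\notin\mathcal P$. So
\[
(1-\mu_R)v_n=\sum_{p\notin\mathcal P,\ |p|R\le n}\Delta_p.
\]
The indices form at most $8K+1$ runs of consecutive integers. The sum $u$ over one run is a trapezoid with $[u]=4/R$. This proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 2: the decomposition.}
We may assume that $\lambda>\|f\|_1$. Let $I$ range over the maximal dyadic arcs on which the average of $|f|$ exceeds $\lambda$. Put $f_I=f\mathbf 1_I$ and $f_0=f-\sum_If_I$. Then
\[
|f_0|\le\lambda\ \text{almost everywhere},\qquad\|f_I\|_1\le2\lambda|I|,\qquad\sum_I|I|\le\|f\|_1/\lambda.
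\]
With $R=1/|I|$, define $g_I$ by $\hat g_I=\mu_R\hat f_I$. Then $|g_I|\le8K\,F_R*|f_I|$. Putting $g=f_0+\sum_Ig_I$, we have $f=g+\sum_I(f_I-g_I)$, and both series converge in $L^1$.

Let $\mathcal M$ be the Hardy--Littlewood maximal operator and let $0\le\psi\in L^2$. The bound $F_R(x)\le CR/(1+R^2x^2)$ on $[-\pi,\pi]$ implies that $\sup_IF_R*\psi\le C\inf_I\mathcal M\psi$. Therefore
\[
\sum_I\|g_I\psi\|_1\le C\sum_I\|f_I\|_1\inf_I\mathcal M\psi\le C\lambda\sum_I\|\mathbf 1_I\mathcal M\psi\|_1\le C\lambda\Bigl(\sum_I|I|\Bigr)^{1/2}\|\psi\|_2.
\]
By duality, and since $\|f_0\|_2^2\le\lambda\|f\|_1$, we get $\|g\|_2^2\le C\lambda\|f\|_1$. As $V^*g\le\sup_n|S_n(g,\cdot)|$, the Carleson--Hunt inequality yields $|\{V^*g>\lambda/2\}|\le C\|f\|_1/\lambda$.

The function $V_n(f_I-g_I)$ is obtained from $f_I$ through the multiplier $(1-\mu_R)v_n$. Let $3I$ be the union of $I$ and its two neighbouring arcs of the same length. For $x\notin3I$, \eqref{eq:kernel} and \eqref{eq:claim} give
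\[
V^*(f_I-g_I)(x)\le\frac{C\,|I|\,\|f_I\|_1}{\operatorname{dist}(x,I)^2}.
\]
The integral of the right-hand side outside $3I$ is at most $C\|f_I\|_1$. By Markov's inequality,
\[
\Bigl|\Bigl\{\sum_IV^*(f_I-g_I)>\lambda/2\Bigr\}\Bigr|\le3\sum_I|I|+\frac C\lambda\sum_I\|f_I\|_1\le\frac{C\|f\|_1}\lambda.
\]
Since $V^*f\le V^*g+\sum_IV^*(f_I-g_I)$, the weak-type inequality follows. Finally, $V_nf=f$ for large $n$ when $f$ is a trigonometric polynomial. These are dense in $L^1$, so the weak-type inequality gives almost everywhere convergence for every integrable $f$.\qed

\end{document}
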